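# A $\sqrt{\log n}$ threshold for identifying generic tissue maps on square arrays from exact radial spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

Tissue sections that cannot be aligned can still be compared through the radial power spectrum of each gene, as in the SONIC framework of Su et al. [1]. A radial spectrum omits phase and direction, so it loses most of a single map. It has been unclear how much a whole panel of genes retains. Here we answer this question, up to constant factors, for exact, noise-free spectra on a large square array of $n$ spots, when each gene is a linear mixture of $C$ spatial programs such as cell-type proportions. If $C$ is below a small multiple of $\sqrt{\log n}$, at least half of the degrees of freedom of a generic section are invisible, however many genes are measured. If $C$ exceeds a large multiple of $\sqrt{\log n}$, the spectra of $C(C+1)/2$ generic genes identify a generic section among all planar sections with at most $n$ spots and the same mixing coefficients. The mean-centered maps are then determined up to rigid motion and an explicit one-dimensional group, which no radial spectrum can resolve. These are uniqueness results and give no bound on sensitivity to noise.

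## 1 Main

Suppose that two tumor sections are compared gene by gene, and every gene has the same spectrum in both. A pathologist would like to conclude that the sections have the same architecture. Each spectrum, however, reduces a two-dimensional map to a curve, and many maps give the same curve. Can agreement across many genes rule out a different arrangement of the tissue?

Su et al. [1] characterize the patterns that their detection tests miss. For comparison, they introduce differential-frequency (DF) tests based on binned power spectra, and note that this representation gives up information. They also describe a model in which all genes are mixtures of the same cell-type maps. Under that model the spectra of different genes constrain one another, which raises the question of what is lost jointly.

Existing uniqueness results do not cover this setting. The full two-dimensional power spectrum determines a generic image up to trivial ambiguities [2], and cross-spectra can restore uniqueness in one dimension [3]. After radial averaging, distinct media can have identical pair statistics [4,5], and multichannel correlations are regarded as a partial remedy [6]. Unlabeled distances determine points in generic position [7,8], but those points have no repeated distances, whereas an array repeats its distances many times. Recovery theorems for rotation-invariant second moments assume a signal model in generic position [9], a hypothesis that a prescribed grid need not satisfy.

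Here we determine how many spatial programs make the radial spectra of a square array identify its maps. We also find every ambiguity that remains for generic maps above this threshold.

### 1.1 Radial spectra retain one matrix per distance

Let the columns of $X$ be $C$ mean-centered programs on $n$ spots, and let gene $g$ have the centered map $Xb_g$. For example, the proportions of $C+1$ cell types give $C$ free programs. Let $A_d$ be the matrix that joins spots at distance $d$. For a sufficiently varied gene panel, knowing the radial spectra is equivalent to knowing the matrices

$$\Phi_d(X)=X^\top A_dX \tag{1}$$

(Lemma 1). These matrices also give the unstandardized $Q$- and $R$-statistics of [1] for every kernel that depends only on distance.

A square array has only $O(n/\sqrt{\log n})$ distinct distances [10,11]. One program therefore supplies far fewer equations than unknowns. The number of equations grows quadratically in $C$, however, while the number of unknowns grows linearly.

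### 1.2 Order $\sqrt{\log n}$ programs are necessary and sufficient

This count predicts the correct order (Theorem 1). For $C\le c_1\sqrt{\log n}$, a generic section lies in a family of at least half the full dimension on which all radial spectra are constant. For $C\ge c_2\sqrt{\log n}$, a generic section is determined up to the symmetries described below. The competing section need not be generic or lie on a grid. It may have any set of at most $n$ spots in the plane, and the spectra force that set to be a copy of the array.

The smallest panel that achieves this, over all choices of $C$, has order $\log n$ genes (Corollary 1.1). With a larger panel, rescaling each gene's spectrum separately, as DF-norm does, loses only one common scale factor (Corollary 1.2).

### 1.3 Symmetry of the array explains the remaining blind spots

Split each program into its even and odd parts under a half-turn of the array. The even part splits further into four symmetry types, and each type may change sign. The odd part $x_{\rm odd}$ may be replaced by

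$$(\cos\tau)\,x_{\rm odd}+(\sin\tau)\,(\text{quarter-turn of }x_{\rm odd}),$$

with or without a reflection. Applying the same operation to every program preserves every radial spectrum. These operations form a group $\mathcal G\cong\{\pm1\}^4\times O(2)$. Most are not rigid motions, so they are blind spots of radial comparison for any number of genes. Above the threshold, a generic section has no others.

### 1.4 Discussion

A representation that loses almost all of each map can retain almost all of a small collection of maps. The low threshold depends on working in the plane. A cubic array has $O(n^{2/3})$ distances, so the same count shows that half the dimension is lost until $C$ has order $n^{1/3}$.

The theorem describes the information limit of the representation. It uses exact angular averages, an exact linear mixture and a fully observed square, and its constants are not optimized. With $B$ radial bins, identification requires $B(C+1)\ge 2n-4$. The 30 to 64 bins of the main radial analyses in [1] are far below this for large arrays with few programs. We do not obtain a stable or efficient reconstruction method. That problem, and the threshold for irregular tissue outlines, remain open.

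## 2 Methods

### 2.1 Sections, panels and spectra

A *section* is a finite set $S'\subset\mathbb R^2$ of $n'$ spots together with a matrix $X'\in\mathbb R^{S'\times C}$ whose columns sum to zero. A *panel* is a list $b_1,\dots,b_G\in\mathbb R^C$, shared between the sections being compared. This is the additive model of [1, Supplementary Note 5] with no residual term. The radial spectrum of a gene map $f=X'b_g$ is

$$P_f(\omega)=\frac1{2\pi n'^2}\int_0^{2\pi}\Big|\sum_{s\in S'}f(s)e^{-2\pi i\omega\,(\cos\theta,\sin\theta)\cdot s}\Big|^2d\theta .$$

The panel is *complete* if the matrices $b_gb_g^\top$ span all symmetric matrices. Almost every panel with $G\ge C(C+1)/2$ is complete.

The array is $S=\{-M,-M+1,\dots,M\}^2$, where $M=(N-1)/2$ and $n=N^2$. We write $R=\sqrt2M$ for its circumradius, $\Delta$ for its set of distances including zero, and $L=\log N$. The space of zero-sum maps on $S$ is $V$, and $V_T$ is the subspace supported on $T\subset S$. We call $X\in V^C$ *generic* if the entries in $n-1$ of its rows are algebraically independent over $\mathbb Q$. Almost every $X$ is generic.

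The eight symmetries of the square form the group $D_4$. The closed disc with center $o$ and radius $h$ is $B(o,h)$. Throughout, $N$ is sufficiently large, and the constants in $\ll$, $\gg$ and $O(\cdot)$ are absolute.

### 2.2 Proof strategy and earlier ideas

The main step constructs $O(\sqrt L)$ programs at which the derivative of (1) has a kernel of bounded dimension. Some programs fill the array, and the others occupy nested discs about its center. If a perturbation vanishes on the programs of one disc, all its components must vanish near the corners. This shortens the distances at which it can act, and forces it to vanish on the programs of the next disc. A transcendence-degree argument then gives global uniqueness.

Working inward from the longest distances is familiar from the turnpike problem [12]. Lemma 4 is a standard dimension count from phase retrieval [13]. Passing from local to global identifiability by adding generic data has a parallel in tensor decomposition [14]. Lemma 3 combines a mean-square bound for one prime factor with a pointwise bound for another, following Järviniemi and Teräväinen [15]. Their pointwise bound, which rests on Coleman's zero-free region [16], is stated as (4). We also use the prime number theorem in progressions, Mertens' estimates, and Landau's bound $O(x/\sqrt{\log x})$ for the number of sums of two squares up to $x$ [10].

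## Supplementary Note 1: Radial spectra and their blind spots

### Equivalence with distance matrices

**Lemma 1.** *For a complete panel, sections $(S,X)$ and $(S',X')$ have the same radial spectra on an open interval of frequencies if and only if*

$$n^{-2}X^\top A_dX=n'^{-2}X'^\top A'_dX'\quad\text{for all }d\ge0 .$$

*Here $A'_d$ joins the spots of $S'$ at distance $d$.*

*Proof.* Expanding the square gives

$$P_f(\omega)=n^{-2}\sum_dJ_0(2\pi\omega d)\,f^\top A_df,$$

where $J_0$ is the Bessel function. The functions $J_0(2\pi\omega d)$ are entire in $\omega$, and the coefficient of $\omega^{2j}$ is a nonzero constant times $d^{2j}$. By the Vandermonde determinant, finitely many of them with distinct $d\ge0$ are linearly independent on every interval. Equal spectra therefore give equal coefficients for each gene and distance. Completeness turns these into equalities of matrices. The converse is immediate. ∎

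**Remark.** Linear independence also gives $|\Delta|$ frequencies in any interval whose spectral values determine all coefficients on $S$. By continuity, $|\Delta|$ narrow bins suffice to compare two sections on the same array.

### Linear transformations that preserve all spectra

Let $\mathcal G$ be the group of orthogonal matrices in the linear span of the eight permutation matrices by which $D_4$ acts on $\mathbb R^S$. These eight matrices are independent, because some spot has an orbit of size eight. The real irreducible representations of $D_4$ have dimensions $1,1,1,1,2$, so $\mathcal G\cong\{\pm1\}^4\times O(2)$. Its elements preserve $V$ and commute with every $A_d$.

**Proposition 1.** *If a linear map $O:V\to V$ satisfies $(Oz)^\top A_d(Oz)=z^\top A_dz$ for all $z\in V$ and $d\in\Delta$, then $O$ is the restriction of an element of $\mathcal G$.*

*Proof.* Let $H$ be the orthogonal projection onto $V$. The case $d=0$ shows that $O$ is orthogonal, so it commutes with each $HA_dH$.

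*Removing the centering.* Let $c_{ij}$ be the indicator of the $D_4$-orbit of the spot with offset $(i,j)$ from a corner. Put $z_0=Hc_{00}=c_{00}-(4/n)\mathbf1$. For $d=2R$, the matrix $HA_dH$ has eigenvalue $1-4/n$ on $z_0$, and eigenvalues $0,\pm1$ on its orthogonal complement. Hence $Oz_0=\varepsilon z_0$ with $\varepsilon=\pm1$.

Extend $O$ by $O\mathbf1=\varepsilon\mathbf1$, and let $W$ be its $\varepsilon$-eigenspace. Then $\mathbf1,c_{00}\in W$. Since $A_dz_0$ differs from $HA_dHz_0$ by a constant vector,

$$A_dc_{00}-\tfrac4nA_d\mathbf1\in W\quad\text{for every }d. \tag{2}$$

With $\ell=N-1$, each of the following lengths is attained in $S$ only by the stated vector and its $D_4$-images.

| Vector of length $d$ | $A_dc_{00}$ | $A_d\mathbf1$ |
|---|---|---|
| $(\ell,\ell-1)$ | $c_{01}$ | $2c_{00}+c_{01}$ |
| $(\ell-1,\ell-1)$ | $c_{11}$ | $c_{00}+c_{01}+c_{11}$ |
| $(\ell,\ell-2)$ | $c_{02}$ | $2c_{00}+c_{01}+c_{02}$ |

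Applying (2) to the rows in order gives $c_{01},c_{11},c_{02}\in W$. These vectors are also $A_dc_{00}$ for $d=1,\sqrt2,2$. For those three distances, (2) therefore gives $A_d\mathbf1\in W$. The difference $A_d-HA_dH$ is a combination of outer products of $\mathbf1$ and $A_d\mathbf1$. Thus $O$ commutes with $A_1$, $A_{\sqrt2}$ and $A_2$.

*Computing their commutant.* Let $\Pi$ be the adjacency matrix of the path on $N$ vertices. Its eigenvalues are distinct, with unit eigenvectors $u_a(j)\propto\sin(\pi aj/(N+1))$. Put $e_{ab}=u_a\otimes u_b$. We have

$$A_1=\Pi\otimes I+I\otimes\Pi,\qquad A_{\sqrt2}=\Pi\otimes\Pi .$$

A sum and a product determine an unordered pair, so the joint eigenspaces are $U_{ab}=\operatorname{span}(e_{ab},e_{ba})$. Every element of the commutant preserves these spaces. It also commutes with

$$\Psi=A_2-A_1^2+2A_{\sqrt2}+4I=F\otimes I+I\otimes F,\qquad F=\operatorname{diag}(1,0,\dots,0,1).$$

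The number $u_a^\top Fu_c$ is nonzero exactly when $a\equiv c\pmod2$. For $a\ne b$ and $c\ne a$ of the same parity as $a$, applying $\Psi$ and then projecting maps $U_{ab}$ onto $U_{cb}$. Such moves reach every pair from $\{1,2\}$, $\{1,3\}$ and $\{2,4\}$. An element of the commutant is therefore determined by its restrictions to these three spaces.

The projection of $\Psi e_{11}$ onto $U_{13}$ is a nonzero multiple of $e_{13}+e_{31}$. This vector is thus an eigenvector of the whole commutant. So is $e_{13}-e_{31}$, because the commutant is closed under transposition. The same reasoning applies to $U_{24}$. The commutant has dimension at most $4+2+2=8$, and so equals the span of $D_4$. ∎

## Supplementary Note 2: Counting distinct lattice distances

We identify $\mathbb Z^2$ with the Gaussian integers.

### Few lengths coincide near a diagonal

For $0<\varphi\le1/10$, let $\Lambda_\varphi$ be the set of nonzero lattice vectors within angle $\varphi$ of either diagonal. Call $v\in\Lambda_\varphi$ *shared* if some $u\in\Lambda_\varphi\setminus D_4v$ has $|u|=|v|$.

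**Lemma 2.** *A disc of radius $h$ contains $O(\varphi(h^2L+N))$ shared vectors of length at most $2N$.*

*Proof.* By unique factorization, $|u|=|v|$ implies $v=\alpha\beta$ and $u=\epsilon\alpha\bar\beta$ for a unit $\epsilon$. The arguments of $v/u$ and $uv$ lie within $2\varphi$ of multiples of $\pi/2$. Hence those of $\beta$ and $\alpha$ lie within $\varphi$ of multiples of $\pi/4$. If either were an exact multiple, $u$ would be an associate of $v$ or $\bar v$. Thus both factors belong to

$$\mathcal B=\{z:0<\operatorname{dist}(\arg z,\tfrac\pi4\mathbb Z)\le\varphi\},$$

and one has modulus at most $\sqrt{2N}$.

After multiplication by a unit and possibly by $1+i$, an element of $\mathcal B$ of modulus at most $r$ has $1\le|\operatorname{Im}z|\le2\varphi r$. There are therefore $O(\varphi r^2)$ such elements. Each $z$ has $O(h^2/|z|^2+1)$ multiples in the disc. Summing over dyadic ranges of $|z|\le\sqrt{2N}$ gives the bound. ∎

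### Unions of thin sectors contain many lengths

Set $\gamma=1/80$.

**Lemma 3.** *Let $L^{-3}\le\varphi\le1$ and $N/100\le a\le2N$. Let $\Theta$ be a union of at most $4N$ arcs of directions, with total angle at least $\varphi$. The number of distinct lengths in $[a,(1+\varphi)a]$ of lattice vectors with direction in $\Theta$ is*

$$\gg\frac{\varphi N^2}{\sqrt L}\min(1,\varphi L^\gamma). \tag{3}$$

*Proof.* Write $\lambda(z)=(z/|z|)^4$, which depends only on the ideal generated by $z$. Below, $\mathfrak p$ and $\mathfrak p'$ are prime ideals of prime norm congruent to $1$ modulo $4$, and $|E|$ is normalized measure on the unit circle. By [15, Lemma 3.4], for $2\le z\le z'\le2z$ and $0<|k|\le\exp((\log z)^{10/9})$,

$$\sum_{z<\mathrm N\mathfrak p\le z'}\frac{\lambda(\mathfrak p)^k}{\mathrm N\mathfrak p}\ll\exp(-(\log z)^{1/10}). \tag{4}$$

The cited sum includes all prime ideals, but the others contribute only $O(z^{-1/2})$.

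*Step 1: two large primes.* Let $E$ be a union of at most $N^{1.2}$ arcs with $|E|\ge L^{-4}$, and let $N^{1.8}\le x\le4N^2$. We claim that there are

$$\gg|E|\varphi x/L \tag{5}$$

pairs with $N^{0.2}<\mathrm N\mathfrak p'\le N^{0.3}$, $x<\mathrm N(\mathfrak p\mathfrak p')\le(1+\varphi)x$ and $\lambda(\mathfrak p\mathfrak p')\in E$.

Choose $\gg L/\varphi$ disjoint ranges $(z,(1+\varphi/3)z]$ for $\mathrm N\mathfrak p'$. For each, restrict $\mathrm N\mathfrak p$ to $(x/z,(1+\varphi/3)x/z]$. The prime number theorem in progressions, with its classical error term, gives $\gg\varphi z/L$ choices of $\mathfrak p'$ and $\gg\varphi x/(zL)$ choices of $\mathfrak p$. Let $\mu'$ and $\mu$ be the empirical distributions of their $\lambda$-values. It suffices to show $(\mu*\mu')(E)\ge|E|/2$.

Let $\sigma$ be uniform on the arc of half-length $\eta=N^{-1.3}$ about $1$. Generators of distinct $\mathfrak p$ are nonparallel integer vectors, so their $\lambda$-values are $\gg z/x$ apart. Since $x/z\ge N^{1.5}$, an arc of length $2\eta$ contains $O(\eta x/z)$ of them. The density of $\mu*\sigma$ therefore satisfies

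$$\|\mu*\sigma\|_2^2\le\|\mu*\sigma\|_\infty\ll L/\varphi\le L^4 .$$

By (4) and partial summation, $|\widehat{\mu'}(k)|\ll L^{-20}$ for $0<|k|\le N^4$. Also $|\hat\sigma(k)|\le1/(\eta|k|)$. Parseval's identity gives

$$\|\mu*\mu'*\sigma-1\|_2^2\ll L^{-36}+\eta^{-2}N^{-4}\ll L^{-36}.$$

Let $E^-$ consist of the points whose $\eta$-neighborhood lies in $E$. Then

$$(\mu*\mu')(E)\ge(\mu*\mu'*\sigma)(E^-)\ge|E|-O(N^{-0.1}+L^{-18})\ge|E|/2,$$

which proves (5).

*Step 2: a random small factor.* Form a squarefree integer $q$ by including each prime $p\equiv1\pmod4$ with $p\le N^{0.01}$ independently, with probability $1/(p+1)$. A given $q$ has probability $1/(q\Omega)$, where $\Omega=\prod_p(1+1/p)\gg\sqrt L$. Since $\mathbb E\log q\le0.01L+O(1)$, we have $q\le N^{0.1}$ with probability at least $3/4$.

The two ideals above $p$ have $\lambda$-values $e^{\pm i\psi_p}$. Let $\nu_q$ be the distribution of $\prod_{p\mid q}e^{\pm i\psi_p}$ under independent uniform signs. For $0<|k|\le N^4$,

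$$\mathbb E|\hat\nu_q(k)|^2=\prod_p\Big(1-\frac{\sin^2k\psi_p}{p+1}\Big)\le\exp\Big(-\sum_p\frac{1-\cos2k\psi_p}{2(p+1)}\Big)\ll L^{-\gamma}.$$

For the last bound, keep only the primes above $\exp(L^{0.95})$. Their reciprocals sum to $\frac1{40}\log L+O(1)$, and the cosine terms sum to $O(1)$ by (4).

Let $\Theta'$ be the image of $\Theta$ under the fourth power, and put $\vartheta=|\Theta'|\ge\varphi/(2\pi)$. The Fourier coefficients of its indicator are $O(N/|k|)$, so

$$\mathbb E\|\mathbf1_{\Theta'}*\nu_q\|_2^2\ll\vartheta^2+\vartheta L^{-\gamma}+N^{-2}\ll\vartheta^2+\vartheta L^{-\gamma}.$$

Let $E_q$ be the set where this convolution is positive. By Cauchy–Schwarz, $|E_q|\ge\vartheta^2/\|\mathbf1_{\Theta'}*\nu_q\|_2^2$. Markov's inequality now gives

$$|E_q|\gg\min(1,\varphi L^\gamma) \tag{6}$$

with probability at least $3/4$. Call $q$ good if it satisfies (6) and $q\le N^{0.1}$. Then $\sum_{q\text{ good}}1/q\ge\Omega/2\gg\sqrt L$.

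*Step 3: counting products.* For good $q$, the set $E_q$ is a union of at most $4Nq\le N^{1.2}$ arcs. Apply (5) with $E=E_q$ and $x=a^2/q$. For each resulting pair, some Gaussian integer of norm $q\,\mathrm N(\mathfrak p\mathfrak p')$ has its $\lambda$-value in $\Theta'$. One of its associates has direction in $\Theta$, and its length lies in $[a,(1+\varphi)a]$.

The prime factors of $q$, $\mathrm N\mathfrak p'$ and $\mathrm N\mathfrak p$ occupy disjoint ranges. Each norm therefore arises from at most four triples $(q,\mathfrak p,\mathfrak p')$. Summing (5) over good $q$ proves (3). ∎

## Supplementary Note 3: Detecting perturbations with few programs

### A rank criterion for detection

For $y\in\mathbb R^S$, $T\subset S$ and $\mathcal D\subset\Delta$, consider the matrix of circle sums

$$\big((A_dy)(t)\big)_{t\in T,\ d\in\mathcal D}. \tag{7}$$

Let $r$ be its rank. Let $m$ be the number of spots in $\operatorname{supp}y$ whose distance from some spot of $T$ lies in $\mathcal D$.

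**Lemma 4.** *Fix $T$ and $k$. Almost every $(x_1,\dots,x_k)\in V_T^k$ has the following property. For all $y$ and $\mathcal D$ with $k(r-1)>m$, there are $i\le k$ and $d\in\mathcal D$ with $x_i^\top A_dy\ne0$.*

*Proof.* There are finitely many choices of $\mathcal D$, of $r$ and of the set $U$ of $m$ spots, so fix them. We may replace $y$ by its restriction to $U$. For each $y\in\mathbb R^U$ of rank $r$, the equations $x_i^\top A_dy=0$ define a subspace of $V_T^k$ of codimension at least $k(r-1)$. The loss of one accounts for the zero-sum constraint. The semialgebraic set of solutions $(y,x_1,\dots,x_k)$ has dimension at most

$$m+k\dim V_T-k(r-1)<k\dim V_T .$$

Its projection to $V_T^k$ has measure zero. ∎

### Farthest points give large ranks

In the next two lemmas, $y\ne0$, $Y=\operatorname{supp}y$, $o$ is a point of the plane and $R_o=\max_{s\in Y}|s-o|$.

**Lemma 5 (small discs).** *Let $h$ exceed a sufficiently large absolute constant, let $B(o,h)\subset[-M,M]^2$, and put $T=S\cap B(o,h)$. Suppose that every vector $s-t$ with $s\in Y$, $t\in T$ and $|s-t|\ge R_o$ lies in $\Lambda_\varphi$. Then some $\mathcal D\subset[R_o,\infty)$ gives*

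$$r\ge h^2/4-O(\varphi(h^2L+N)),\qquad m\ll h^2 .$$

*Proof.* Choose $s_0\in Y$ with $|s_0-o|=R_o$. The axes and diagonals divide the plane into eight open octants. Choose one, $\mathcal C$, whose closure contains $s_0-o$. At least $h^2/4$ spots $t\in T$ have $o-t\in\mathcal C$. For each, $v_t=s_0-t$ lies in $\mathcal C$ and has length at least $R_o$.

Discard those $t$ for which $v_t$ is shared, and let $\mathcal D$ consist of the remaining lengths $|v_t|$. Lemma 2 bounds the number discarded.

The entry of (7) in row $t$ and column $|v_{t'}|$ is the sum of $y(t+u)$ over $|u|=|v_{t'}|$. A nonzero term has $u\in\Lambda_\varphi$, hence $u=gv_{t'}$ for some $g\in D_4$. The spot $t+u$ then lies within $2h$ of one of the eight points $o+g(s_0-o)$. This proves the bound on $m$.

Now take retained spots $t,t'$ with $(s_0-o)\cdot t\ge(s_0-o)\cdot t'$. Then

$$|t+v_{t'}-o|=|s_0-o+t-t'|\ge R_o,$$

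with equality only if $t=t'$. Because $o-t$ and $v_{t'}$ lie in the same open octant, $(o-t)\cdot gv_{t'}<(o-t)\cdot v_{t'}$ for every $g\ne1$. Hence $|t+gv_{t'}-o|>R_o$ for these $g$. The entry is therefore $y(s_0)$ if $t=t'$ and zero otherwise. Ordering the retained spots by $(s_0-o)\cdot t$ gives a triangular submatrix with nonzero diagonal. ∎

**Lemma 6 (large discs).** *Let $h\ge N/(3L^2)$, $B(o,3h)\subset[-M,M]^2$ and $R_o+h\ge N/100$. For $T=S\cap B(o,3h)$, some $\mathcal D\subset[R_o,\infty)$ gives*

$$r\gg\frac{h^2}{\sqrt L\,(h/N+L^{-\gamma})}.$$

*Proof.* Put $a=R_o+h$ and $Z=\bigcap_{s\in Y}B(s,a)$. This strictly convex body contains $B(o,h)$. The point at distance $h$ from $o$, directly opposite a farthest point of $Y$, lies on its boundary. The part of $\partial Z$ inside $B(o,2h)$ therefore has length at least $h$.

Only vertices of the convex hull of $Y$ are needed to define $Z$. There are at most two in each row of the array. Each contributes at most one arc to $\partial Z$, since another disc of radius $a$ cuts its circle in less than a semicircle. Thus $\partial Z\cap B(o,2h)$ consists of at most $4N$ arcs.

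At an interior point $t$ of an arc centered at $s$, all other points of $Y$ are at distance less than $a$. Otherwise a second circle would cross the arc at $t$. The directions $(s-t)/a$ are inward normals, and are distinct by strict convexity. They form a union $\Theta$ of at most $4N$ arcs with total angle at least $\varphi=h/a$.

Suppose a lattice vector $v$ has direction $(s-t)/a\in\Theta$ and length $d\in[a,a+h]$. Then $t'=s-v$ is a spot at distance $d-a$ from $t$, so $t'\in T$. Every other $s'\in Y$ satisfies

$$|t'-s'|\le(d-a)+|t-s'|<d .$$

The last nonzero entry in row $t'$ is therefore $y(s)$, in column $d$. Rows with different last columns are independent. Lemma 3 counts these columns, and substituting $\varphi=h/a$ in (3) gives the result. ∎

### Long distances detect every perturbation

Write $\rho(y)=\max\{|s|:y(s)\ne0\}$. Fix an absolute constant $h_0$ large enough for the two applications of Lemma 5 below.

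**Proposition 2.** *There are $O(\sqrt L)$ programs $w_j\in V$ such that every nonzero $y\in\mathbb R^S$ has $w_j^\top A_dy\ne0$ for some $j$ and some*

$$d\ge R+\rho(y)/2-5h_0 .$$

*Proof.* We bound $r$ and $m$ for each $y$, then apply Lemma 4 with $T=S$. By symmetry, assume that a support point of norm $\rho=\rho(y)$ lies in the closed first quadrant. Put $h=\max(h_0,\rho/30)$ and $o=(3h-M,3h-M)$. Projection onto the diagonal gives

$$R_o\ge R+\rho/\sqrt2-3\sqrt2h\ge R+\rho/2-5h_0 .$$

Suppose $h\le N/L^2$. All differences between $Y$ and $B(o,h)$ lie within $O(h)$ of $(M,M)$. Lemma 5 applies with $\varphi\ll h/N$ and gives

$$r\ge h^2/4-O(h^2/L+h)\ge h^2/8 .$$

If $h>N/L^2$, Lemma 6 gives $r\gg h^2/\sqrt L$. Enlarging the row set to $S$ cannot lower the rank, and in both cases $m\le|Y|\ll h^2$. Thus $k=O(\sqrt L)$ suffices in Lemma 4. ∎

### Central programs exclude perturbations from the corners

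Starting from $h_0$, define

$$h_{l+1}=\begin{cases}\min(h_l^{3/2},N/L^2),&h_l<N/L^2,\\2h_l,&h_l\ge N/L^2.\end{cases}$$

Let $l_*$ be the first index with $h_{l_*}\ge M/4$. Then $h_{l_*}<M/2$ and $l_*\ll\log L$.

**Proposition 3.** *For $0\le l\le l_*$ there are $k_l$ programs in $V$ supported in $B(0,h_l)$, with $\sum_lk_l\ll\sqrt L$, that have the following property. If $y\ne0$ satisfies $x^\top A_dy=0$ for every level-$l$ program $x$ and every $d$, then*

$$\rho(y)\le R-7h_{l+1}.$$

*Proof.* We use an elementary fact. If $\|u\|_\infty\le M+\delta$ and $|u|\ge R-\delta$, then

$$u\text{ lies within }15\delta\text{ of a corner }(\pm M,\pm M). \tag{8}$$

This is immediate for $\delta\ge M/10$. For smaller $\delta$, each coordinate satisfies $u_i^2\ge(R-\delta)^2-(M+\delta)^2\ge(M-5\delta)^2$.

Suppose $\rho(y)>R-7h_{l+1}$. Take $o=0$ and $T=S\cap B(0,h_l)$.

If $h_l<N/L^2$, then (8) with $\delta=7h_{l+1}$ shows that Lemma 5 applies with $h=h_l$ and $\varphi\ll h_{l+1}/N$. It gives

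$$r\ge h_l^2/4-O(h_l^2/L+h_l^{3/2})\ge h_l^2/8,\qquad m\ll h_l^2 .$$

By Lemma 4, $k_l=O(1)$ programs detect all such $y$.

If $h_l\ge N/L^2$, apply Lemma 6 with $h=h_l/3$. Its last hypothesis holds because

$$R_o+h\ge\max(R-14h_l,\ h_l/3)\ge R/43 .$$

A spot at distance at least $R_o$ from a spot of $T$ has norm at least $R-15h_l$. Hence $m\ll h_l^2$ by (8). Lemma 4 now requires only

$$k_l\ll1+\sqrt L\,(h_l/N+L^{-\gamma}).$$

The radii in this second range double, so

$$\sum_lk_l\ll\log L+\sqrt L+L^{1/2-\gamma}\log L\ll\sqrt L.\qquad∎$$

### The derivative has a kernel of bounded dimension

**Proposition 4.** *There are an absolute integer $c_0$, an integer $k\ll\sqrt L$ and $X^*=(x_1,\dots,x_k)\in V^k$ such that:*

1. *the map $z\mapsto(x_i^\top A_dz)_{i\le k,\,d\in\Delta}$ is injective on $V$;*
2. *the derivative of $\Phi=(\Phi_d)_{d\in\Delta}$ at $X^*$ has a kernel of dimension at most $c_0$.*

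*Proof.* Take all programs from Propositions 2 and 3. The first assertion follows from Proposition 2. A kernel element $(y_1,\dots,y_k)$ satisfies

$$x_i^\top A_dy_j+x_j^\top A_dy_i=0\quad\text{for all }i,j,d. \tag{9}$$

Suppose all $y_j$ are supported in $B(0,R-\delta)$. Let $x_i$ be a level-$l$ program with $y_i\ne0$. Proposition 2 supplies $j$ and $d\ge R+\rho(y_i)/2-5h_0$ for which the second term of (9) is nonzero. The first term is then nonzero too, which requires $d\le h_l+R-\delta$. Hence

$$\rho(y_i)\le2(h_l+5h_0-\delta). \tag{10}$$

Taking $\delta=0$ confines the perturbations of the level-$0$ programs to $B(0,12h_0)$. There are $O(1)$ such programs, so these perturbations range over a space of dimension at most an absolute constant $c_0$.

It remains to show that they determine the kernel element. Suppose the level-$l$ perturbations vanish. Then (9) and Proposition 3 give $\rho(y_j)\le R-7h_{l+1}$ for every nonzero $y_j$. With $\delta=7h_{l+1}$, the right side of (10) at level $l+1$ is negative, so those perturbations vanish as well. Induction from level $0$ reaches level $l_*$. There $R-7h_{l_*+1}<0$, so every $y_j$ is zero. ∎

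## Supplementary Note 4: The identifiability threshold

### Exact radial spectra

**Theorem 1.** *There are absolute constants $c_1,c_2>0$ such that the following holds for every sufficiently large square array $S$ with $n$ spots and every generic $X\in V^C$.*

*(a) If $1\le C\le c_1\sqrt{\log n}$, there is a manifold through $X$ in $V^C$, of dimension at least $(n-1)C/2$, on which the radial spectrum of every mixture of the programs is constant.*

*(b) Suppose $C\ge c_2\sqrt{\log n}$ and the panel is complete. A section $(S',X')$ with at most $n$ spots has the same radial spectra as $(S,X)$ if and only if an isometry of the plane carries $S'$ to $S$ and $X'$ to $OX$ for some $O\in\mathcal G$.*

*Proof of (a).* The Jacobian of $\Phi$ has its maximal rank at a generic point, so its rank is constant nearby. The fiber through $X$ is locally a manifold of dimension at least

$$(n-1)C-|\Delta|\,C(C+1)/2. \tag{11}$$

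Landau's bound gives $|\Delta|\ll n/\sqrt{\log n}$. For small $c_1$, (11) is at least $(n-1)C/2$.

*Proof of (b).* Isometries and elements of $\mathcal G$ preserve (1), which gives one direction. For the other, multiply $X'$ by $n/n'$. We will find that this factor is one. Lemma 1 gives

$$x_i^\top A_dx_j=x_i'^\top A'_dx'_j\quad\text{for all }i,j,d. \tag{12}$$

Let $V'$ be the space of zero-sum maps on $S'$. Take $k$ and $c_0$ from Proposition 4, and choose $c_2$ so that $C\ge k+c_0+1$. Write $X_{[k]}$ for the first $k$ columns, and let $\mathbb F$ be the field generated over $\mathbb Q$ by the entries of $X_{[k]}$ and $X'_{[k]}$.

*Step 1: one further column is generic over $\mathbb F$.* By Proposition 4 and the Jacobian criterion, $\mathbb Q(\Phi(X_{[k]}))$ has transcendence degree at least $(n-1)k-c_0$. By (12), it is contained in $\mathbb Q(X'_{[k]})$, whose transcendence degree is at most $(n'-1)k\le(n-1)k$. Hence $\mathbb F$ has transcendence degree at most $c_0$ over $\mathbb Q(X_{[k]})$.

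The next $c_0+1$ columns of $X$ therefore have total transcendence degree at least $(c_0+1)(n-1)-c_0$ over $\mathbb F$. This exceeds $(c_0+1)(n-2)$. So one of these columns, say $x_*$, has $n-1$ coordinates that are algebraically independent over $\mathbb F$.

*Step 2: the sections are linearly related.* The injectivity in Proposition 4 is the nonvanishing of a polynomial minor, so it holds at $X_{[k]}$. Choose a left inverse with entries in $\mathbb F$, and compose it with

$$z'\mapsto(x_i'^\top A'_dz')_{i\le k,\ d\in\Delta}.$$

This gives a linear map $V'\to V$ defined over $\mathbb F$. By (12), it sends $x'_j$ to $x_j$ for every $j\le C$. Its image contains $x_*$, which lies in no proper subspace of $V$ defined over $\mathbb F$. The map is therefore onto. Thus $n'=n$, and the map has an inverse $O$ over $\mathbb F$, with $X'=OX$.

For every $d$, the equation

$$(Oz)^\top A'_d(Oz)=z^\top A_dz \tag{13}$$

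has coefficients in $\mathbb F$ and holds at $z=x_*$. It therefore holds throughout $V$.

*Step 3: the spot sets are congruent.* The case $d=0$ of (13) makes $O$ an isometry from $V$ to $V'$. For $d>0$, the trace of $A_d$ compressed to $V$ is $-\mathbf1^\top A_d\mathbf1/n$. Taking traces in (13) shows that $S$ and $S'$ have equally many pairs at each distance.

In particular, $S'$ has $2N(N-1)$ pairs at distance one, so some spot has at least three neighbors at that distance. Their mutual squared distances belong to $\{1,2,4\}$, which correspond to angles of $60^\circ$, $90^\circ$ and $180^\circ$. Three distinct planar directions cannot have all their mutual angles in $\{60^\circ,180^\circ\}$. After an isometry, $S'$ therefore contains $(0,0)$, $(1,0)$ and $(0,1)$.

Every $s\in S'$ has integer squared distances from these three points. Hence $2s_1$ and $2s_2$ are integers whose squares sum to a multiple of four. Both are even, so $S'\subset\mathbb Z^2$.

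We finish with the usual edge count for lattice sets [17]. If $S'$ occupies $a$ rows and $b$ columns, then $ab\ge n$, and its number of unit pairs is at most

$$(n-a)+(n-b)\le2n-2N .$$

Equality forces $a=b=N$, with every row and column full and without gaps. Thus $S'$ is a copy of $S$. After this identification, (13) and Proposition 1 give $O\in\mathcal G$. ∎

### Numbers of genes and bins

**Corollary 1.1.** *Over all choices of $C$, the smallest panel for which the conclusion of Theorem 1(b) holds has $\Theta(\log n)$ genes. If only $B$ common radial bins are retained, that conclusion requires $B(C+1)\ge2n-4$.*

*Proof.* A complete panel with $C=\lceil c_2\sqrt{\log n}\rceil$ needs only $O(\log n)$ genes.

Conversely, the conclusion forces generic fibers to have dimension at most $\dim\mathcal G=1$. Theorem 1(a) then requires $C\gg\sqrt{\log n}$. Each spectrum has at most $|\Delta|$ coefficients, so the count used for (11) gives $G|\Delta|\ge(n-1)C-1$. Hence $G\gg\log n$.

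Each bin contributes one quadratic form in $b_g$, and so at most $C(C+1)/2$ independent equations. The same count gives $BC(C+1)/2\ge(n-1)C-1$, which implies the last claim. ∎

### Normalized spectra

**Corollary 1.2.** *In Theorem 1(b), suppose that no nonzero quartic form vanishes on the panel. This holds for almost every panel with $G\ge\binom{C+3}4$. If each gene's spectrum on $(S',X')$ is a positive multiple of its spectrum on $(S,X)$, then an isometry carries $(S',X')$ to $(S,cOX)$ for some $c>0$ and $O\in\mathcal G$.*

*Proof.* Let $q_d(b)=b^\top\Phi_d(X)b$, and define $q'_d$ likewise. Each quartic $q'_dq_0-q_dq'_0$ vanishes on the panel, and hence identically.

The form $q_0$ has rank $\min(C,n-1)\ge5$, so it is irreducible. The form $q_{2R}$ is nonzero and has rank at most four, because it involves only the corners. Thus $q_0$ does not divide $q_{2R}$, and must divide $q'_0$. It follows that $q'_d=\kappa q_d$ for all $d$, with a single constant $\kappa$, which is positive by hypothesis. Rescale $X'$ and apply Theorem 1(b). ∎
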